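# Exact Coreness Maximization on Planar Graphs with a Square-Root Dependence on the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget Limited Coreness Maximization (BLCM) asks for at most $b$ new edges that raise the total coreness of an $n$-vertex graph as much as possible. A few edges can cooperate to start a cascade through the whole graph, and trying all their combinations takes $n^{O(b)}$ time. We prove that on planar graphs BLCM can be solved exactly and deterministically in $n^{O(\sqrt{b\log n})}$ time, with no restriction on the degrees or on the size of the cascades. The same bound holds on planar graphs for $k$-core maximization, anchored $k$-core and anchored coreness. The square root is necessary. Under the Exponential Time Hypothesis, BLCM has no $f(b)\,n^{o(\sqrt b)}$ algorithm on planar graphs and no $f(b)\,n^{o(b)}$ algorithm on general graphs. Our reduction also shows that planar anchored $k$-core is W[1]-hard in $b$ for $k=3,4,5$, which answers these cases of a 2013 question of Chitnis, Fomin and Golovach.

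## Keywords

$k$-core, Coreness Maximization, Planar Graphs, Exact Algorithms, Parameterized Complexity

## 1 Introduction

The coreness of a vertex is a standard measure of how firmly a user is attached to a network. The **Budget Limited Coreness Maximization problem** (BLCM), introduced in [1], asks how to spend $b$ new edges to increase the sum of these values. Its relatives target a single $k$-core [5, 19], or anchor vertices instead of inserting edges [3, 11].

The paper [1] identifies two obstacles. First, an edge may be useless alone and valuable in combination, so there are $n^{O(b)}$ candidates to compare. Second, each combination can start a long cascade. That paper therefore restricts the search to leaders and local groups, which gives effective heuristics without a guarantee of quality. It leaves open how much of the combinatorial search is really needed to find the optimum.

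We answer this question for planar graphs, up to a factor $\sqrt{\log n}$ in the exponent.

1. BLCM on planar graphs can be solved exactly in $n^{O(\sqrt{b\log n})}$ time (Theorem 4.5). So can three related problems (Corollary 4.6).
2. Under the Exponential Time Hypothesis (ETH), planar BLCM has no $f(b)\,n^{o(\sqrt b)}$ algorithm (Theorem 2.1). On general graphs it has no $f(b)\,n^{o(b)}$ algorithm (Theorem 2.2).
3. Planar anchored $k$-core is W[1]-hard in $b$ for $k=3,4,5$ (Theorem 2.1). Chitnis, Fomin and Golovach [4] proved it fixed-parameter tractable for $k\ge7$ and asked about $3\le k\le6$.

The upper bound improves on exhaustive search whenever $b=\omega(\log n)$. For $b=n^\alpha$ with $0<\alpha<1$ it is $2^{\tilde O(n^{\alpha/2})}$, which is also below the $2^{O(\sqrt n)}$ bound that treewidth gives for planar anchored $k$-core with fixed $k$ [3].

The main difficulty is that $b$ edges can change $\Theta(n)$ coreness values, and the vertices left outside a core can form $\Theta(n)$ separate *holes*. We construct, for each of the first six cores, one spanning tree in which all but $O(b\log n)$ holes of *every* solution are connected. Almost all of the connected holes can be predicted without knowing the solution. The boundaries of the remaining holes split into $O(b\log n)$ pieces from a family of polynomial size. A separator argument then lets us sweep the graph along cuts that may be very long but have short descriptions. The trees are themselves found by such sweeps.

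## 2 Problem Definition and Hardness Analysis

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple graph with $n\ge7$ vertices. Its **$k$-core** $C^k(G)$ is the largest vertex set that induces minimum degree at least $k$. The **coreness** $core(v,G)$ is the largest $k$ with $v\in C^k(G)$. Logarithms are binary, and $1\le b\le n^2$.

**Problem Statement [1].** Given $G$ and $b$, find a set $D$ of at most $b$ non-edges that maximizes
$$g(D,G)=\sum_{v\in V}\big(core(v,G+D)-core(v,G)\big).$$

In **$k$-core maximization** (KM), the objective is $|C^k(G+D)|$. An *anchor* is a vertex that stays in every core regardless of its degree. **Anchored $k$-core** (AKC) chooses at most $b$ anchors to maximize the size of the $k$-core. **Anchored coreness** (AC) chooses them to maximize the total coreness gain of the other vertices.

### 2.2 Hardness Analysis

Below, $f$ is any computable function and $\epsilon>0$ is any constant.

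**Theorem 2.1.** *On planar graphs, BLCM is W[1]-hard parameterized by $b$. Unless ETH fails, it cannot be solved there in $f(b)\,n^{o(\sqrt b)}$ time, or in $2^{b^{1/2-\epsilon}(\log n)^{O(1)}}$ time. The same holds for AKC and KM with any fixed $k\in\{3,4,5\}$.*

**Theorem 2.2.** *Unless ETH fails, BLCM on general graphs cannot be solved in $f(b)\,n^{o(b)}$ time.*

Both proofs are in Appendix A. The planar reduction uses rows of mutually supporting vertices to test an arbitrary inequality $y\le\varphi(x)$ without crossing edges.

## 3 Cascading Effect Analysis

From now on $G$ is planar. Fix a plane triangulation $\hat G\supseteq G$ on $V$, and call its faces *triangles*. **Degrees are counted in $G$, while connectivity and spanning trees refer to $\hat G$.**

### 3.1 Anchored Cores and Holes

We allow $K\le6$ levels with integer thresholds $0\le\theta_1(v)\le\dots\le\theta_K(v)$. For BLCM we will take $K=6$ and $\theta_k\equiv k$.

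For $B\subseteq V$, let $C_k(B)$ be the largest set $S$ in which every $v\in S\setminus B$ has at least $\theta_k(v)$ $G$-neighbors in $S$. This set contains $B$ and is computed by peeling. The components of $\hat G-C_k(B)$ are the level-$k$ **holes** of $B$.

**Lemma 3.1 (Locality).** *Let $B,B',W\subseteq V$. Suppose that $C_k(B')$ contains $B\cap W$ and every vertex of $C_k(B)\setminus W$ with a $G$-neighbor in $W$. Then $C_k(B)\cap W\subseteq C_k(B')$.*

*Proof.* Let $S=C_k(B')\cup(C_k(B)\cap W)$. A vertex of $S\setminus C_k(B')$ is not in $B$, and all its $G$-neighbors in $C_k(B)$ lie in $S$. It therefore meets its threshold in $S$. Maximality gives $S=C_k(B')$. □

We often use two special cases.

- **(L1)** If $B\subseteq C_k(B')$, then $C_k(B)\subseteq C_k(B')$.
- **(L2)** A hole of $B'$ that avoids $B$ is contained in a hole of $B$ at the same level.

A spanning tree $T$ **breaks** a hole $H$ if $T[H]$ is disconnected. For a labeling $\ell:V\to\{0,\dots,n\}$, write $S_k=\{v:\ell(v)\ge k\}$.

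*Definition 3.2.* A labeling $\ell$ is **generated** by $A\subseteq V$ if $\ell\le K$ outside $A$ and $S_k=C_k(A\cap S_k)$ for $k=1,\dots,K$. Such a pair $(\ell,A)$ is **$N$-guided** by spanning trees $T_1,\dots,T_K$ if $|A|\le N$ and each $T_k$ breaks at most $N$ components of $\hat G-S_k$.

### 3.2 Predicting the Labels

Fix an $N$-guided pair, with $N\ge1$, and root each $T_k$. The set $M_k$ of **marks** is the closure of $A$ and the root under lowest common ancestors in $T_k$. Then $|M_k|=O(N)$. Each component of $T_k-M_k$ has at most two neighbors in $T_k$, and it is determined by these marks and any one of its vertices.

A component of $\hat G-S_k$ is an **exceptional hole** if it is broken by $T_k$ or contains a mark. There are $O(N)$ exceptional holes. Let $X_k$ be their union. An **island** is a component of $\hat G-X_k$ that avoids $A$ and is adjacent to exactly one exceptional hole. Let $X_k^+$ be the union of $X_k$ and all islands.

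**Lemma 3.3.** *(a) Let $v\notin X_k\cup M_k$, and let $R$ be its component in $T_k-M_k$. For every $j\le k$, we have $v\in S_j$ if and only if $v\in C_j(V\setminus R)$.*

*(b) If $v\in X_k^+$, then $v\in S_k$ if and only if $v\in C_k(\emptyset)$.*

*Proof.* (a) Since $A\subseteq V\setminus R$, we have $S_j\subseteq C_j(V\setminus R)$. This settles the case $v\in S_k$. Otherwise $v$ lies in a hole $H$ that is not exceptional, so $H\subseteq R$. The neighbors of $H$ lie in $S_k\subseteq S_j$. Lemma 3.1 gives $C_j(V\setminus R)\cap H\subseteq S_j$.

(b) We have $C_k(\emptyset)\subseteq S_k$, and $X_k$ avoids $S_k$. An island $W$ avoids $A$ and has no outside neighbor in $S_k$. Lemma 3.1 gives $S_k\cap W\subseteq C_k(\emptyset)$. □

### 3.3 Walls

For $X\subseteq V$, every triangle has zero or two sides with exactly one end in $X$. The duals of these edges therefore form disjoint cycles, the **walls** of $X$. Each wall separates one component of $\hat G[X]$ from one component of $\hat G-X$. By the Jordan curve theorem, the components and the walls are the nodes and edges of a tree.

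Call an object **short** if a fixed polynomial-time procedure computes it from $G$, $\hat G$, the thresholds, the trees and $O(\log n)$ further bits. In particular, there are only $n^{O(1)}$ short objects, whatever the solution is.

**Lemma 3.4.** *Every edge crossed by a wall of $X_k^+$ has exactly one end in $S_k$. These walls can be cut into $O(N)$ vertex-disjoint dual paths that cover their triangles. Each path is short, together with the information of which side lies in $S_k$.*

The proof is in Appendix A.

### 3.4 Frontiers

A **dart** is a pair $(v,e)$, where $e$ is an edge of $\hat G$ at $v$. Given a set $Q$ of darts, a vertex is **split** if some but not all of its darts are in $Q$. An edge is **open** if exactly one of its two darts is in $Q$.

*Definition 3.5.* A **report** on an edge $uv$ is either *exact*, giving both $\ell(u)$ and $\ell(v)$, or a *step*, stating that $\ell(u)\ge k>\ell(v)$ for a specified $k$. A **frontier** is a set of darts together with a report on every open edge.

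Either kind of report tells each endpoint whether the other has a label at least as large as its own. Each endpoint can also check its own half of the report.

**Theorem 3.6.** *Given $G$, $\hat G$, the thresholds, the trees $T_1,\dots,T_K$ and $N\ge\log^2n$, one can compute in $n^{O(\sqrt N)}$ time a list of frontiers with the following property. For every $N$-guided pair $(\ell,A)$, there are an ordering of the darts and a true report on each edge such that every prefix of the ordering*

1. *is on the list, with these reports;*
2. *has $O(\sqrt N)$ split vertices;*
3. *has $O(\sqrt N)$ vertices of $A$ on open edges with exact reports.*

*For $K=1$ there is also a colored version, in which every report gives a color for both endpoints. If $Y\subseteq A$ consists of vertices in distinct components of $\hat G-S_1$, the conclusion holds for some coloring $\chi:V\to V\cup\{\bot\}$ that is constant on each such component and has $\chi(y)=y$ for $y\in Y$.*

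The proof is in Appendix A.

## 4 Exact Selection of Edge Combinations

### 4.1 Sweeps

A **sweep** is a nondeterministic procedure that moves through the list of Theorem 3.6, from the empty set of darts to the full set. Each move adds one dart and preserves the reports on edges that stay open.

When the sweep meets the first dart of $v$, it guesses $\ell(v)$. It remembers this label while $v$ is split. When it adds $(v,e)$, the edge $e$ is open just before or just after the move, so its report is available. The sweep checks $v$'s half of the report. If $e\in E$, it also updates a counter for
$$s(v)=|\{u:uv\in E,\ \ell(u)\ge\ell(v)\}|.$$
In a run that passes all checks, every report is true for the guessed labeling. Hence $s(v)$ is correct at the last dart of $v$. This holds whether or not the guessed labeling is guided.

Our sweeps have $n^{O(\sqrt N)}$ choices per move. We allow them $O(\sqrt N\log n)$ bits of memory and discard runs that need more. Searching the graph of all configurations then finds a best accepting run deterministically in $n^{O(\sqrt N)}$ time.

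### 4.2 Constructing the Trees

In this subsection there is one level, so we drop its index. Let $a\ge\log n$, $h=\lfloor\log n\rfloor+1$ and $N=3ah+2$.

**Lemma 4.1.** *Suppose that $T$ breaks at most $N$ holes of every set of at most $a$ vertices. Given $Y\subseteq H\subseteq V$, a procedure Separate$(T,H,Y)$ does one of the following in $n^{O(\sqrt N)}$ time.*

- *It returns a set $B$ such that some $2|B\cap H|+2$ vertices of $Y$ have no two in a common hole of $B$.*
- *It correctly reports that every $B$ with $|B|\le a$ has at most $2|B\cap H|+1$ holes meeting $Y$.*

*Proof.* Use a colored sweep with labels $0$ and $1$. It also guesses, one vertex at a time, a set $B$ of at most $a$ vertices of label $1$. It checks three conditions:

- $s(v)\ge\theta(v)$ for every $v\notin B$ of label $1$;
- vertices of label $0$ that are adjacent in $\hat G$ have equal colors;
- at least $2|B\cap H|+2$ vertices $y\in Y$ have label $0$ and color $y$.

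In an accepting run $S_1\subseteq C(B)$, so every hole of $B$ has one color. This gives the first outcome.

Conversely, suppose that some $B$ with $|B|\le a$ has $2|B\cap H|+2$ holes meeting $Y$. Choose a vertex of $Y$ in each, forming $Y'$. The indicator of $C(B)$ is generated by $B\cup Y'$, which has at most $3a+2$ elements, and this pair is $N$-guided. Theorem 3.6 supplies an accepting run. □

Separate needs a good tree, and we use it to build one. Algorithm 1 avoids the circularity by switching on the thresholds one vertex at a time.

**Algorithm 1:** GuideTree$(G,\theta,a)$

```
1  number the vertices v_1,...,v_n;  T ← any spanning tree
2  for t = 1,...,n do
3      use thresholds θ on v_1,...,v_t and 0 on the other vertices
4      Y_0 ← V;  Y_i ← ∅ for i ≥ 1      // U_i denotes Y_i ∪ Y_{i+1} ∪ ...
5      while Separate(T, H, Y_i ∩ H) returns a set B
             for some i < h and some hole H of U_{i+1} do
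6          Y_{i+1} ← Y_{i+1} ∪ (B ∩ H)
7      T ← a spanning tree that breaks no hole of any U_i
8  return T
```

**Theorem 4.2.** *Algorithm 1 runs in $n^{O(\sqrt{a\log n})}$ time. Its output breaks at most $3ah$ holes of every set $B$ with $|B|\le a$.*

The proof is in Appendix A.

### 4.3 From Labels to Inserted Edges

A **plan** consists of a labeling $\ell$, integer demands $d(v)\ge0$, and a set $P$ of non-edges of $G$, each joining two vertices of equal label. It must satisfy:

- **(P1)** $s(v)+d(v)\ge\ell(v)$ for every $v$;
- **(P2)** $\deg_P(v)\le d(v)$ for every $v$;
- **(P3)** the largest label $t$ occurs at least $t+1$ times.

Its **cost** is $\sum_vd(v)-|P|$. A vertex is **deficient** if $d(v)>0$.

**Lemma 4.3.** *A plan of cost at most $b$ yields a set $D$ of at most $b$ non-edges with $core(v,G+D)\ge\ell(v)$ for all $v$. Conversely, every $D$ yields a plan of cost at most $|D|$ with $\ell(v)=core(v,G+D)$ and $d(v)=\max(0,\ell(v)-s(v))$.*

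*Proof.* Given a plan, insert $P$. Then join each $v$ to non-neighbors of label at least $\ell(v)$ until it has $\ell(v)$ such neighbors. This is possible by (P3), and it takes at most $d(v)-\deg_P(v)$ edges. The total is at most the cost. Every $S_k$ now induces minimum degree at least $k$.

Given $D$, let each $v$ select $d(v)$ edges of $D$ that lead to vertices of label at least $\ell(v)$. Let $P$ be the set of edges selected by both ends. The number of selected edges equals the cost, and (P1)–(P3) hold. □

Consider the plan obtained from $D$ with $|D|\le b$. Every deficient vertex is an endpoint of $D$, and $\sum_v d(v)\le2b$. Planarity gives $t|S_t|\le6|S_t|+2b$, so
$$|S_t|\le\frac{2b}{t-6}\qquad(t\ge7).\tag{1}$$

The edges of $P$ need not respect the embedding, so a sweep must remember the demands that are still unmatched. Given a prefix of an ordering of the deficient vertices, the **residual** of a vertex $v$ in the prefix is $d(v)$ minus its number of $P$-neighbors in the prefix.

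**Lemma 4.4.** *Take the plan obtained from $D$, where $|D|\le b$, and any ordering of its deficient vertices. One can replace $P$ by a set of the same size, keeping a valid plan, so that the following holds. For every prefix and every subset of it, the multiset of pairs (label, residual) has an encoding of $O(\sqrt b\log n)$ bits in a fixed format.*

The proof is in Appendix A.

### 4.4 The Exact Algorithm

The **plan sweep** guesses $\ell(v)$ and $d(v)$ at the first dart of $v$, and checks (P1) at the last. It keeps counters for $\sum\ell$, $\sum d$, $|P|$, the largest label and its multiplicity. It requires $\sum d\le2b$, and accepts if (P3) holds and the cost is at most $b$.

A deficient vertex that has been met is **exposed** while it is split or lies on an open edge with an exact report. Exposed vertices are stored individually, with their labels and residuals. A vertex that stops being exposed never becomes exposed again. For these vertices the sweep stores only the multiset of pairs (label, residual).

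On first meeting a deficient vertex $v$, the sweep chooses at most $d(v)$ partners of the same label and of positive residual. It may choose entries of the multiset, and exposed vertices that are not $G$-neighbors of $v$. It then updates the residuals and $|P|$.

**Algorithm 2:** ExactBLCM$(G,b)$

```
1  if b < log n then return the best D found by exhaustive search
2  for k = 1,...,6 do T_k ← GuideTree(G, k, 4b)
3  compute the list of Theorem 3.6 with K = 6, θ_k = k, N = 12bh + 2
4  find an accepting run of the plan sweep that maximizes Σ ℓ(v)
5  return the edge set that Lemma 4.3 builds from its plan
```

**Theorem 4.5.** *Algorithm 2 solves BLCM exactly on every planar graph in $n^{O(\sqrt{b\log n})}$ time.*

*Proof.* *Running time.* Line 1 takes $n^{2b+O(1)}$ time, which is within the bound when $b<\log n$. Otherwise $N\ge\log^2n$. The residuals sum to at most $2b$, so they take $O(\sqrt b)$ distinct values. With $O(\sqrt N)$ exposed vertices, there are $n^{O(\sqrt N)}$ ways to choose partners. The bound follows from Theorems 3.6 and 4.2.

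*Every accepting run gives a plan.* Replay the run and keep track of the vertex behind each multiset entry. A pair can be chosen only when its later vertex $v$ is first met, so no pair is chosen twice. Let $u$ be an earlier deficient $G$-neighbor of $v$ with the same label. Just before $v$ is met, either $u$ is split or $uv$ is open. The report on $uv$ is true, so it cannot be a step. Hence $u$ is exposed and is not chosen. Thus $P$ consists of non-edges.

*An optimal solution gives an accepting run.* Let $D$ be optimal and let $\ell$ be the coreness in $G+D$. Let $A$ consist of $S_7$ and the endpoints of $D$. By (1), $|A|\le4b$.

For $k\le6$ we have $S_k\subseteq C_k(A\cap S_k)$, because vertices outside $A$ have no new edges. The larger set then induces minimum degree at least $k$ in $G+D$, so equality holds. Thus $A$ generates $\ell$, and $(\ell,A)$ is $N$-guided by Theorem 4.2.

Follow the ordering given by Theorem 3.6. Deficient vertices belong to $A$, so $O(\sqrt N)$ vertices are split or exposed at any time. Apply Lemma 4.4 to the order in which deficient vertices are met. The resulting plan is followed by a run within the memory bound.

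By Lemma 4.3, the returned edge set is optimal. □

**Corollary 4.6.** *On planar graphs, AC can be solved in $n^{O(\sqrt{b\log n})}$ time, and so can AKC and KM for every $k$.*

*Proof.* Use exhaustive search if $b<\log n$, and otherwise build trees with $a=7b$.

For AKC, take $K=1$ and $\theta\equiv k$. The anchors generate the indicator of the optimal core. The sweep guesses at most $b$ anchors and checks $s(v)\ge k$ at the other vertices of label $1$.

For KM, take the same thresholds and let $A$ be the set of endpoints of $D$. Run the plan sweep, reading label $1$ as $k$. The residuals form an integer partition of at most $2b$ together with a count of zeros. They fit in $O(\sqrt b+\log n)$ bits, since there are $2^{O(\sqrt q)}$ partitions of integers up to $q$ [10].

For AC, give the anchors label $n$ and the other vertices their anchored coreness. Planarity gives $7(|S_7|-b)\le6|S_7|$. So $A=S_7$ has at most $7b$ elements, and it generates the labeling with $K=6$. The sweep guesses the anchors, checks $s(v)\ge\ell(v)$ elsewhere, and maximizes the gain of the non-anchors. □

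## 5 Conclusions

On planar graphs, optimal edge combinations can be found in $n^{O(\sqrt{b\log n})}$ time, and under ETH the exponent cannot be $o(\sqrt b)$. These are worst-case bounds, and we make no claim about practical running time. Three questions remain open here: whether the factor $\sqrt{\log n}$ can be removed, whether the algorithm extends to all minor-free classes, and whether planar anchored $6$-core is fixed-parameter tractable.

## A Proofs of Theorems

**Proof of Theorems 2.1 and 2.2:** We use an intermediate problem. A *network* has input nodes and other nodes. Each non-input node owns some *clauses*, which are possibly empty sets of other nodes. Some non-input nodes are *targets*. A set $S$ of nodes is *stable* if every clause owned by a node of $S$ meets $S$. The question is whether some stable set contains all targets and at most $q$ inputs.

We may assume that there are at least $q$ inputs. We may also assume that $q$ is even, by adding one forced input and increasing $q$ if necessary. A network is *planar* if the graph that joins each clause to its owner and its members is planar.

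*Step 1: from networks to graphs.* Replace each node by a *block*. A block starts as a prism, that is, two concentric cycles joined by a perfect matching.

- For each clause owned by the node, subdivide an outer edge by a new vertex, a *port*.
- For each clause containing the node, choose an outer vertex, an *outlet*, and join it to the port of that clause.
- Give each input block one port with no outside edge.

Keep ports and outlets at distance at least three along the outer cycle. For a planar network, place them in the cyclic order of the embedding, so that $G$ is planar. The remaining vertices of a block are *plain*. They have degree three and induce a connected graph.

Let $\tau$ be the number of targets, and let $z$ be $q$ plus the number of ports and outlets. Let $Z$ be $z+z^2$ plus the total size of the blocks that are neither inputs nor targets. Give each target prism $L_2>Z$ vertices and each input prism $L_1>(\tau+1)L_2$ vertices. All sizes are polynomial. Put $b=q/2$.

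Every vertex of $G$ has coreness at least two. At most $z$ vertices have degree at least four in $G+D$. Hence the total coreness of $G+D$ is
$$2n+|C^3(G+D)|+\eta,\qquad 0\le\eta\le z^2.$$
We claim that it can reach $2n+qL_1+\tau L_2$ exactly when the network has a solution.

Given a solution, extend it to exactly $q$ inputs and pair their ports by $b$ edges. The blocks of the stable set then induce minimum degree at least three, so the bound is reached.

Conversely, call a block *touched* if it contains an endpoint of $D$. At most $q$ blocks are touched. If an untouched block has a plain vertex or an outlet in the $3$-core, then the whole block is in the $3$-core, and we call it *on*. An untouched input block is never on, since its port has degree two.

By the choice of $L_1$, reaching the bound requires $q$ touched input blocks. So no other block is touched. By the choice of $L_2$, every target block is on. Each port of a block that is on needs an adjacent outlet in the $3$-core, and that outlet's block is on or touched. The blocks that are on or touched therefore form a solution.

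For AKC with $q$ anchors and KM with $q/2$ edges, both with $k=3$, the same argument applies to the core size $qL_1+\tau L_2$. For $k=4,5$, join every vertex by one edge to each of $k-3$ private icosahedra. These always lie in the $k$-core, and they leave each original vertex needing three more neighbors.

*Step 2: two direct reductions.* Vertex Cover is a network with one input per vertex and one single-clause target per edge. This network is planar if the graph is. Under ETH, planar Vertex Cover on $n_0$ vertices has no $2^{o(\sqrt{n_0})}$ algorithm [6, Ch. 14]. As $b=O(n_0)$ and $n=n_0^{O(1)}$, this excludes time $2^{b^{1/2-\epsilon}(\log n)^{O(1)}}$.

Dominating Set is a network in the same way. Under ETH it has no $f(q)\,n^{o(q)}$ algorithm [6, Ch. 14]. This proves Theorem 2.2.

*Step 3: Grid Tiling.* In Grid Tiling with $\le$, we are given nonempty sets $\Sigma_{ij}\subseteq[\nu]^2$ for $i,j\in[\kappa]$. We must choose one pair from each set so that first coordinates are nondecreasing in $i$ and second coordinates are nondecreasing in $j$. This problem is W[1]-hard in $\kappa$, and under ETH it has no $f(\kappa)\,\nu^{o(\kappa)}$ algorithm [16; 6, Ch. 14].

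Assume $\kappa,\nu\ge2$ and let $m=\nu^2$. Give each cell a variable in $[m]$ whose values name its pairs. Between two adjacent cells put a variable in $[m]$ that is at least the relevant coordinate of the earlier cell and at most that of the later one. The constraint graph is a subdivided grid. Every constraint has the form $y\le\varphi(x)$ or $y\ge\varphi(x)$ for some $\varphi:[m]\to[m]$. Let $q=O(\kappa^2)$ be twice the number of constraints.

*Variable gadget.* For a variable in $\delta$ constraints, put inputs $(0,p)$, $p\in\mathbb Z_{\delta m}$, on a circle. On concentric circles inside it, put nodes $(j,p)$ for $1\le j<m$, each owning the clause $\{(j-1,p),(j-1,p+1)\}$. The nodes $(m-1,p)$ are targets.

A stable set can contain these targets exactly when every $m$ consecutive inputs include a chosen one. This needs at least $\delta$ inputs, and the values of $\delta$ sum to $q$. So exactly $\delta$ inputs are chosen, equally spaced. The circle thus splits into $\delta$ arcs of $m$ inputs that all encode the same value. We assign one arc to each constraint.

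*Constraint gadget.* For $y\le\varphi(x)$, let the two arcs be $x_1,\dots,x_m$ and $y_1,\dots,y_m$. Add nodes $u_{i,c}$ for $0\le i,c\le m$, and write $u_{i,-1}=x_i$. The target is $u_{m,0}$, and the clauses are as follows.

| Node | Clauses |
|---|---|
| $u_{0,0}$ | $\emptyset$ |
| $u_{0,c}$ with $c\ge1$ | $\{u_{0,c-1},\,y_c\}$ |
| $u_{i,c}$ with $i\ge1$, $c\ge\varphi(i)$ | $\{u_{i-1,c}\}$ |
| $u_{i,c}$ with $i\ge1$, $c<\varphi(i)$ | $\{u_{i,c+1}\}$ and $\{u_{i,c-1},\,u_{i-1,c}\}$ |

Let the encoded values be $x$ and $y$. If $y\le\varphi(x)$, take all $u_{i,c}$ with $c\ge y$ or $i\ge x$. This satisfies their clauses and includes the target.

Suppose $y>\varphi(x)$. We show by induction on $i$ that a stable set contains no $u_{i,c}$ with $c<y$. This is clear for $i=0$. For $i\ge1$, take the least offending $c$. The node $u_{i-1,c}$ is absent, so $c<\varphi(i)$ and $u_{i,c-1}$ is present. This forces $c=0$ and $i=x$. The singleton clauses then force $u_{x,\varphi(x)}$ and $u_{x-1,\varphi(x)}$, contrary to the induction hypothesis. So the target is absent.

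The gadget is drawn on a grid, with each two-element clause inside a grid square or along the border. The $x$-inputs lie on the left and the $y$-inputs on the top. The gadget may be reflected, and the values of $x$ may be listed in either order, so it attaches to both arcs without crossings. Reversing the values of $y$ handles $y\ge\varphi(x)$.

The network is planar and has polynomial size, and $b=O(\kappa^2)$. This completes the proof of Theorem 2.1. □

For a spanning tree $T$ of $\hat G$, the duals of the edges outside $T$ form a spanning tree $T^*$ on the triangles, of maximum degree three. For a set $\Delta$ of triangles, let $V(\Delta)$ be its vertex set. A *boundary edge* of $\Delta$ has exactly one of its two triangles in $\Delta$.

**Lemma A.1.** *Let $F\subseteq T$ be a spanning forest with at most $p$ trees, and prescribe at most $p$ triangles. Then $T^*$ can be partitioned into $O(p)$ subtrees, called regions, with each prescribed triangle forming its own region. Every region $\Delta$ has at most four vertices, called its ends, such that:*

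*(a) every tree of $F$ that meets $V(\Delta)$ contains an end;*

*(b) at most three boundary edges are outside $F$, and they join ends. Every other boundary edge lies on the $F$-path between two ends.*

*Proof.* Root $T^*$. Select its root, the prescribed triangles and the triangles with a side in $T\setminus F$. Close this set under lowest common ancestors. Each selected triangle is a region, with its three vertices as ends, and it clearly satisfies (a) and (b).

The other regions are the $O(p)$ components that remain. Such a region $\Delta$ is incident with one or two outgoing edges of $T^*$. Call their primal edges *portals*, and let the ends be the endpoints of the portals. Every side of a triangle of $\Delta$ is in $F$, is a portal, or is dual to an edge of the subtree $\Delta$.

The boundary edges have even degree at every vertex, and those outside $F$ are portals. So those in $F$ form a forest whose leaves are ends. This proves (b).

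For (a), suppose a tree $F'$ of $F$ meets $V(\Delta)$ but contains no end. Since $\Delta$ is connected, one of its triangles has vertices both in and outside $F'$. Any such triangle has exactly two sides leaving $V(F')$. These sides are not in $F$ and are not portals, so they lead along $T^*$ to two more such triangles of $\Delta$. This gives a cycle in $T^*$, a contradiction. □

**Proof of Lemma 3.4:** The walls of $X_k^+$ are the walls of $X_k$ that do not bound an island. Each edge they cross joins a hole to one of its neighbors, which lies in $S_k$.

Consider the tree of components and walls of $X_k$, and delete the leaves that are islands. A remaining component of $\hat G-X_k$ meets $A$ or has degree at least two, unless there are no walls at all. There are $O(N)$ exceptional holes, so $O(N)$ walls remain.

Build a forest $F$ as follows. Take a spanning tree of each exceptional hole, and join every vertex outside $X_k\cup M_k$ to its parent in $T_k$. This forest has $O(N)$ trees. Extend it to any spanning tree and apply Lemma A.1, prescribing one triangle at each vertex of $A$.

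The *spoke* of a vertex $x$ is the upward $T_k$-path from $x$ to the first vertex of $X_k\cup M_k$, omitting that vertex if it lies in $X_k$. Apart from possibly its last vertex, a spoke lies in one component of $T_k-M_k$. By Lemma 3.3(a), its intersection with $S_k$ is short.

For a region $\Delta$, let $B_\Delta$ be the set of vertices of $S_k$ on the spokes of its ends. This set is short. We claim that
$$C_k(B_\Delta)\cap V(\Delta)=S_k\cap V(\Delta).\tag{2}$$
The inclusion $\subseteq$ follows from (L1). For the other inclusion, let $W$ be the set of vertices all of whose triangles lie in $\Delta$. The prescribed triangles ensure that $W\cap A=\emptyset$. Every vertex of $V(\Delta)\setminus W$ is on a boundary edge. By Lemma A.1(b), it lies in $X_k$ or on the spoke of an end. Hence $S_k\cap(V(\Delta)\setminus W)\subseteq B_\Delta$. All neighbors of $W$ are in $V(\Delta)$, so Lemma 3.1 gives $S_k\cap W\subseteq C_k(B_\Delta)$. This proves (2).

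At most seven boundary edges of $\Delta$ have exactly one end in $X_k$. At most three of them are outside $F$, and at most four join the spoke of an end to a hole. Cut the walls wherever they pass between regions, and cut each uncut wall once. This gives $O(N)$ paths, each inside one region $\Delta$.

By (2), such a path is part of a wall of $C_k(B_\Delta)$, and its side in $S_k$ is its side in $C_k(B_\Delta)$. It is determined by $B_\Delta$, its first triangle, its direction and its length. So it is short. □

**Proof of Theorem 3.6:** Fix an $N$-guided pair. We describe every prefix of a suitable ordering, with its reports, by $O(\sqrt N\log n)$ bits. The list is obtained by decoding all strings of that length.

*Step 1: tiles.* Let $F_k$ be $T_k$ without the edges that are incident with a mark and lie on a path between two marks. At most $2|M_k|$ edges are removed. Each tree of $F_k$ is of one of two kinds:

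- a component of $T_k-M_k$ with two neighboring marks;
- a mark, together with the components of $T_k-M_k$ whose only neighbor is that mark.

Apply Lemma A.1 to $F_k\subseteq T_k$. Call the $O(N)$ regions the level-$k$ *tiles*, and root each of them. By Lemma A.1(a), a tile $\Delta$ meets at most four trees of $F_k$. So there are at most eight marks that include all marks in $V(\Delta)$ and determine the component in $T_k-M_k$ of every other vertex of $V(\Delta)$. For level $0$, reuse the tiles and marks of level $1$.

*Step 2: a forest with short root paths.* A triangle on a wall of some $X_k^+$ is a *wall triangle*. Its *rank* is the largest such $k$. It points to the next triangle on its level-$k$ path from Lemma 3.4, or is a root if it is the last one. The edge crossed by this pointer receives the step report of level $k$.

Any other triangle lies entirely inside or entirely outside each $X_k^+$. Its *type* is the largest $k$ for which it lies outside, or $0$ if there is none. A triangle of type $k$ points to its parent in its level-$k$ tile, or is a root if it is the root of that tile. All edges without a step report receive exact reports.

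Adjacent non-wall triangles have the same type. So following pointers from such a triangle, we stay in one tile until we reach a root or a wall triangle. From a wall triangle, we follow one path of Lemma 3.4 until it ends or the rank increases. The pointers therefore form a dual forest $\Phi$ with $O(N)$ roots. Each path to a root consists of at most one path in a tile and at most $K$ subpaths of walls.

The wall subpaths and their reports are short by Lemma 3.4. A path in a tile is a path in a known dual tree, so it is determined by its first and last triangles. Suppose its type is $k$, and let $v$ be an endpoint of an edge that it crosses.

- If $v$ is one of the at most eight marks of the tile, we record $\ell(v)$ explicitly.
- Otherwise $v\notin A$, so $\ell(v)\le K$. Lemma 3.3(a) decides whether $v\in S_j$ for $1\le j\le k$. For $j>k$ we have $v\in X_j^+$, and Lemma 3.3(b) decides.

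Thus every root path of $\Phi$ is short together with its reports. Its exact reports involve at most eight vertices of $A$.

*Step 3: the ordering.* Let $J$ be the spanning subgraph of $\hat G$ formed by the edges that $\Phi$ does not cross. It is connected because $\Phi$ is acyclic. By Euler's formula it has $n+O(N)$ edges.

Define a graph $J'$ on the darts. Join the darts of each vertex into a path, in their order around that vertex, and join the two darts of each edge of $J$. Then $J'$ is connected and planar, has maximum degree three, and has $O(N)$ more edges than vertices.

Repeatedly deleting leaves from $J'$ leaves a single vertex or a subdivision of a planar graph with $O(N)$ vertices and maximum degree three. Recursive use of the planar separator theorem [12] orders the vertices of the latter so that $O(\sqrt N)$ edges leave each prefix. Subdividing edges preserves this bound.

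A tree of maximum degree three has an ordering with $O(\log n)$ edges leaving each prefix, by recursion on centroids. Insert each deleted tree, in such an order, directly after its attachment vertex. Since $\log n\le\sqrt N$, we obtain an ordering of the darts with $O(\sqrt N)$ edges of $J'$ leaving every prefix.

*Step 4: describing a prefix $Q$.* There are $O(\sqrt N)$ split vertices and $O(\sqrt N)$ open edges in $J$. A *corner* is a pair of cyclically consecutive darts at a vertex. It is *mixed* if exactly one of them is in $Q$. All but one corner at each vertex is an edge of $J'$, so there are $O(\sqrt N)$ mixed corners.

The six darts of a triangle form a cycle through its three corners and three sides. So its number of mixed corners plus its number of open sides is even. Consider the subforest of $\Phi$ whose edges cross open edges. It has odd degree only at triangles with a mixed corner or an open side in $J$. There are $O(\sqrt N)$ such triangles.

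An edge set in a forest is determined by its odd-degree vertices. Hence this subforest is the symmetric difference of the root paths of its odd-degree triangles.

We record these $O(\sqrt N)$ root paths, the open edges of $J$ with their reports, the mixed corners, and whether one fixed dart is in $Q$. Corners and edges connect all darts, so these data determine $Q$ and all its reports. They take $O(\sqrt N\log n)$ bits. Property 3 follows from the last sentence of Step 2.

*Step 5: colors.* Let $K=1$. The hole of each $y\in Y$ contains a mark, so it is exceptional. Each component of $\hat G[X_1^+]$ contains exactly one exceptional hole. Give color $y$ to the component containing $y$, and color $\bot$ to all remaining vertices.

This coloring is constant on every hole, along every path of non-wall triangles, and on each side of a wall of $X_1^+$. It therefore adds $O(\log n)$ bits to each root path and each explicit report. □

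**Proof of Theorem 4.2:** We show by induction on $t$ that the tree built in round $t$ has the stated property for the thresholds of that round. Before round $1$ all thresholds are zero, and there are no holes.

A zero threshold has the same effect as an anchor. By (L2), a hole of $B$ in round $t$ that avoids $v_t$ lies in a hole of $B$ in round $t-1$. The two holes are equal, because the core only shrinks from one round to the next. So the previous tree breaks at most $3ah+1$ holes of $B$ in round $t$, and Lemma 4.1 applies throughout the round.

*The loop terminates.* Call two vertices of $Y_i$ equivalent if they are equal or lie in one hole of $U_{i+1}$. The sets $Y_i$ and $U_{i+1}$ only grow, so the number of classes never decreases.

Consider an update with $i$, $H$ and $B$, and let $U'=U_{i+1}\cup(B\cap H)$. Lemma 3.1 with $W=H$ gives $C(B)\cap H\subseteq C(U')$. So every hole of $U'$ inside $H$ lies in a hole of $B$. The class $Y_i\cap H$ therefore splits into at least $2|B\cap H|+2$ classes, while $Y_{i+1}$ gains at most $|B\cap H|$ vertices.

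The number of classes is at most $|Y_i|$, so $|Y_{i+1}|\le|Y_i|/2$ at all times. It follows that $U_h=\emptyset$ and that there are at most $\sum_i|Y_i|\le2n$ updates. Thus Separate is called polynomially often.

*Line 7 is possible.* The sets $U_i$ are nested, so their holes form a laminar family of connected sets. Process these sets from small to large, extending the current forest to connect each one. Then extend it to a spanning tree.

*Few holes are broken.* Let $|B|\le a$ and let $H'$ be a hole of $B$. Take the largest $i$ with $H'\cap Y_i\ne\emptyset$. Then $H'$ avoids $U_{i+1}$, so by (L2) it lies in a hole $H$ of $U_{i+1}$.

If $B\cap H=\emptyset$, then (L2) also puts $H$ inside a hole of $B$. In that case $H'=H$, and $H'$ is not broken. If $B\cap H\neq\emptyset$, the stopping condition shows that at most $2|B\cap H|+1\le3|B\cap H|$ holes of $B$ meet $Y_i\cap H$. Summing over the disjoint holes $H$ and the $h$ values of $i$ gives at most $3ah$ broken holes. □

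**Proof of Lemma 4.4:** We treat each label $t$ separately. Let $v_1,\dots,v_p$ be its deficient vertices in order, so that $d(v)=t-s(v)$ for each of them. Write $V_i=\{v_1,\dots,v_i\}$. For $v\in V_i$, let $x_i(v)$ be its number of $P$-neighbors in $V_i$.

Call a pair $(u,v)$ in $V_i$ *unbalanced at $i$* if $x_i(v)-x_i(u)>s(u)+1$. The vertex $u$ has at most $x_i(u)+s(u)$ neighbors in $V_i$ in the graph $G+P$. So for an unbalanced pair, $v$ has a $P$-neighbor $y\in V_i\setminus\{u\}$ that is not adjacent to $u$ in $G+P$.

First, while some $(u,v)$ is unbalanced at $p$, replace $vy$ by $uy$. This preserves (P2), because $x_p(u)<t-s(u)-1<d(u)$. The process ends, because $\sum_v x_p(v)^2$ decreases.

Next, for $i=p-1,\dots,1$, put $z=v_{i+1}$. While some $(u,v)$ is unbalanced at $i$ and satisfies $uz\in P$ and $vz\notin P\cup E$, replace $uz,vy$ by $vz,uy$. This leaves $x_j$ unchanged for all $j>i$ and decreases $\sum_v x_i(v)^2$.

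When this stops, every pair $u,v\in V_i$ is either not unbalanced at $i$, or satisfies
$$x_i(v)-x_i(u)\le x_{i+1}(v)-x_{i+1}(u)+\mathbf 1[vz\in E].$$
Downward induction on $i$ now gives
$$x_i(v)-x_i(u)\le s(u)+1+|\{j>i:vv_j\in E\}|\le s(u)+s(v)+1.$$

Choose $u\in V_i$ with the least $s(u)$. The residual of $v$ is $t-s(v)-x_i(v)$, which differs from that of $u$ by at most $2s(v)+1$. So the absolute deviations from the residual of $u$ sum to at most
$$q_t=\sum_{j=1}^p\big(2s(v_j)+1\big).$$
Encode any submultiset of the residuals by its size, the residual of $u$, and the two integer partitions formed by the positive and the negative deviations. By [10], this takes $O(\log n+\sqrt{q_t})$ bits.

It remains to sum over the labels. By (1) and (P3), the largest label is $O(\sqrt b)$. For $t\le6$ we have $q_t=O(b)$. For $r\ge7$, planarity and (1) give
$$\sum_{r\le t<2r}q_t\le\sum_{v\in S_r}\big(2\deg_{G[S_r]}(v)+1\big)\le13|S_r|=O(b/r).$$
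By Cauchy–Schwarz, $\sum_{r\le t<2r}\sqrt{q_t}=O(\sqrt b)$. The labels above six are covered by $O(\log n)$ such ranges, so the total length is $O(\sqrt b\log n)$ bits. □

## B Related Work

Bhawalkar et al. [3] introduced AKC, proved strong inapproximability on general graphs, and gave an algorithm for bounded treewidth. Chitnis, Fomin and Golovach [4] is the closest earlier work on planar graphs. They proved NP-hardness for $k\ge3$ and fixed-parameter tractability for $k\ge7$. Inequality (1) adapts their observation that a planar anchored $7$-core has $O(b)$ vertices. Linghu et al. [11] introduced AC.

Chitnis and Talmon [5] and Zhou et al. [19] studied the complexity of KM. Fomin, Sagunov and Simonov [9] solved it on forests and gave algorithms parameterized by vertex cover and by treewidth plus $k$. Our plans extend their accounting of deficiencies and "good" edges to several levels. Heuristics for KM appear in [14, 18, 19]. The paper [1] proved BLCM NP-hard and APX-hard and proposed the leader and group heuristics. Blocks that collapse through one weak vertex are a standard device in these hardness proofs [1, 4, 19].

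The strategy of guessing a succinct separator of an unknown planar solution comes from Marx and Pilipczuk [15] and the geometric work they build on. Lemma A.1 is a variant of the standard decomposition by a tree and its dual. In [15] a solution consists of objects from a given list. No such list is given for a cascade, and Section 3 and Theorem 4.2 construct the substitute. Other frameworks for subexponential planar algorithms [2, 8] are parameterized by the size of the pattern sought, whereas the cascades here can contain $\Theta(n)$ vertices.

The halving hierarchy in Algorithm 1 is modeled on those used for connectivity under vertex failures [7, 13], with holes in place of components. Switching on one threshold at a time follows iterative compression [17]. The exchanges in Lemma 4.4 are the classical switches of degree-sequence theory.
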